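\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
{\theoremstyle{remark}\newtheorem{rem}{Remark}}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\ep}{\epsilon}
\newcommand{\del}{\delta}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\alu}{\underline{\alpha}}
\newcommand{\albar}{\overline{\alpha}}

\begin{document}

\title{\bf Continuous Quantile-Crossing Spectra That Vanish on Sets of Nearly Full Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The residual variance of an autoregressive (AR) model for the quantile-crossing spectrum has a positive limit, as the order grows, only if the logarithm of the spectrum is integrable. A quantile-crossing process takes two values, so its spectral density cannot vanish on an interval, and one might hope that integrability is automatic. We show that it is not. We construct a stationary ergodic time series whose quantile-crossing spectrum is continuous, and continuously differentiable in the quantile level, yet equals zero at every level on a closed set of frequencies of nearly full measure. Every square-integrable function of this series has a spectral density that vanishes on the same set, and is therefore perfectly linearly predictable. In particular, there is a mixing transformation whose spectrum is absolutely continuous but not Lebesgue, which answers a question of Katok and Thouvenot. In the opposite direction, suppose that the bivariate copula densities are locally bounded, uniformly in the lag, and that the spectrum is continuously differentiable in the level. Then a summable monotone bound on the autocovariances makes the logarithm integrable. Whether absolute summability alone suffices is left open.

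\bigskip
\noindent
{\it Keywords}: autoregression, binary time series, linear prediction, Riesz product, spectral analysis, Szeg\H{o} condition.
\end{abstract}

\section{Introduction}

Consider a stationary process $\{y_t\}$ whose marginal distribution function $F$ is continuous and has unique quantiles $q(\al)$. For $\al\in(0,1)$, write $R(\tau,\al)$ for the autocovariance function (ACF) of the quantile-crossing process
\[
u_t(\al):=\al-I(y_t\le q(\al)).
\]
The quantile-crossing spectrum is the spectral density of this process, when one exists. It is the nonnegative function $S(\om,\al)$ such that
\begin{equation}
R(\tau,\al)=\frac1{2\pi}\int_{-\pi}^{\pi}S(\om,\al)\,e^{i\tau\om}\,d\om \qquad(\tau=0,\pm1,\dots).
\label{S}
\end{equation}
If the ACF is absolutely summable, then $S(\om,\al)=\sum_\tau R(\tau,\al)e^{-i\tau\om}$. If $S(\cdot,\al)$ is merely continuous, this series converges to it uniformly in the Ces\`aro sense.

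The spectrum descends from the analysis of zero crossings (Kedem 1986). Its nonparametric estimation was developed by Hagemann (2013), Dette et al.\ (2015), and Kley et al.\ (2016). Li (2024) estimated the whole surface $S(\om,\al)$ by an AR model whose coefficients are splines in $\al$. That paper identifies the limit of the estimator for a fixed order, and it closes by pointing to deep troughs as a pattern that an AR model handles poorly.

How deep can the troughs of a quantile-crossing spectrum be? An ordinary spectrum can be any nonnegative even integrable function, but a two-valued process is much more rigid. Borichev et al.\ (2017) proved that a finitely valued stationary process whose spectral measure vanishes on an interval is periodic, and they asked for further restrictions on such spectral measures. Thus $S(\cdot,\al)$ never vanishes on an interval. A quantile-crossing spectrum is constrained further, because it describes a nested family of two-valued processes. If these constraints forced $\log S(\cdot,\al)$ to be integrable, then the AR approximation would always keep a positive residual variance.

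We prove that they do not. Theorem~\ref{thm:main} gives a process for which $S$ and $\partial S/\partial\al$ are continuous and $S(\om,\al)=0$ for every $\al$ and every $\om$ in a closed set $E$. The set $E$ can fill all but an arbitrarily small part of the frequency domain, or of any prescribed symmetric open part of it. All bivariate copula densities of the process are uniformly close to 1. Nevertheless, the residual variances of its AR approximations tend to zero and their coefficients diverge.

The conclusion is not confined to quantile crossings. Every square-integrable function of the process has a spectral density, and all these densities vanish on $E$. In the language of ergodic theory, the maximal spectral type is absolutely continuous but not equivalent to Lebesgue measure. Katok and Thouvenot (2006) asked whether an ergodic transformation can have this property. We are not aware of an earlier example, or of an earlier two-valued process that has a continuous nonzero spectral density and is perfectly linearly predictable.

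The ACF of our example is square summable, but we do not claim that it is absolutely summable. In fact, we show that a slightly stronger form of summability rules the phenomenon out, provided the bivariate copula densities are locally bounded and $S$ is continuously differentiable in $\al$. That result needs no mixing condition.

Section 2 recalls the AR approximation. Section 3 introduces the operation on which the construction is built, and section 4 states and proves the main theorem. Section 5 gives conditions that exclude deep troughs. Section 6 treats multiple time series and the biquantile-crossing spectrum, and section 7 lists open problems. A proposition about Riesz products is proved in Appendix I.

\section{AR Approximation of Quantile-Crossing Spectrum}

We regard $\T:=(-\pi,\pi]$ as a circle with the normalized measure $d\om/2\pi$. The symbols $|B|$, $\int f$, $\|f\|_p$, and $f*g$ all refer to this measure. A set $B$ is symmetric if $B=-B$. The spectral measure of a real or complex stationary process always means that of the centered process, and densities are normalized as in (\ref{S}). The Fej\'er kernel is
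\[
F_M(\om):=\sum_{|j|<M}(1-|j|/M)\,e^{ij\om}=\frac{\sin^2(M\om/2)}{M\sin^2(\om/2)}.
\]

Let $a_{p1}(\al),\dots,a_{pp}(\al)$ minimize $\E\{u_t(\al)-\sum_{j=1}^p a_ju_{t-j}(\al)\}^2$, and let $\sigma_p^2(\al)$ be the minimum. The AR$(p)$ approximation to $S$ is
\[
S_p(\om,\al):=\frac{\sigma_p^2(\al)}{|1-\sum_{j=1}^p a_{pj}(\al)e^{-ij\om}|^2}.
\]
This is the limit of the spline estimator in Theorem 1 of Li (2024). By the Szeg\H{o}--Kolmogorov formula (Brockwell and Davis 1991, section 5.8),
\begin{equation}
\lim_{p\to\infty}\sigma_p^2(\al)=\exp\int\log S(\cdot,\al),
\label{szego}
\end{equation}
where $\exp(-\infty):=0$. The same formula holds for any process with a spectral density. When the limit is zero, we call the process perfectly linearly predictable.

It is not enough for the past to determine the future, because the dependence may be nonlinear (Chandgotia and Weiss 2019). The classical way to obtain linear predictability in a two-valued process is to repeat blocks of increasing lengths $N_1,N_2,\dots$, possibly with a change of sign (Keane 1968; Queff\'elec 2010). This leads to Riesz products of the form $\prod_j(1\pm\cos N_j\om)$. Each factor acts on the entire circle, and in the limit all spectral mass escapes to a null set, so that no density exists.

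We will instead repeat blocks in such a way that the factors act only where the spectrum is already small. Very little mass is then moved at each stage, and the densities converge. The action is steered by the distribution of the block length. Random lengths are reminiscent of the random spacers of Ornstein (1972). We track the products through the integral of their square root, as in Kakutani (1948) and Bourgain (1993).

\section{Random Repetition Method}

Fix $\ep\in(0,1)$. In this section the values of $y_t$ lie in $[0,1)$, which we treat as a compact group under addition modulo 1.

A \emph{pattern} is a nonzero sequence of integers $\nu=(\nu_j)_{j\in\mathbb Z}$ with finitely many nonzero terms. Its \emph{degree} is $k(\nu):=\sum_j\nu_j$. Its \emph{type} $b(\nu)$ is 0 if $k(\nu)=0$ and 1 otherwise. Put
\[
Z^\nu_t:=\exp\Big(2\pi i\sum_j\nu_jy_{t+j}\Big),
\]
and let $f_\nu$ be the spectral density of $\{Z_t^\nu\}$. For $k\ne0$, let $f_k$ be the spectral density of $\{e^{2\pi iky_t}\}$. For an integer $K\ge1$, denote by $\cP_K$ the set of stationary laws with the following properties.
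\begin{enumerate}
\item[(P1)] The law is unchanged when one constant is added to every $y_t$.
\item[(P2)] For each $\tau\ne0$, the difference $y_\tau-y_0$ has a density with values in $[1-\ep,1+\ep]$.
\item[(P3)] Every $f_\nu$ exists and is continuous, and $f_k\equiv1$ for $|k|>K$.
\end{enumerate}
By (P1), each $y_t$ is uniform. The law of independent uniform variables belongs to every $\cP_K$.

Call a pair of functions $(\phi_0,\phi_1)$ \emph{admissible} if
\begin{equation}
\phi_0(\om)=\sum_{j\in\mathbb Z}\rho_je^{ij\om},\qquad
\phi_1(\om)=\sum_{j\in\mathbb Z}c_je^{ij\om},
\label{adm}
\end{equation}
where $\{\rho_j\}$ and $\{c_j\}$ are real even sequences with $\sum_j\rho_j=1$ and $2K|c_j|\le\ep\rho_j$. Define
\[
M_{b,N}(\om):=1+\phi_b(\om)\cos N\om\qquad(b=0,1).
\]
Then $M_{0,N}\ge0$ and $M_{1,N}\ge1/2$.

Suppose for now that $\{\rho_j\}$ has finite support. Let $(J,V)$ have the law
\begin{equation}
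\Pr\{J=j,\,V\in dv\}=\Big(\rho_j+2c_j\sum_{l=1}^K\cos2\pi lv\Big)dv,\qquad v\in[0,1).
\label{JV}
\end{equation}
The conditional density of $V$ given $J$ lies in $[1-\ep,1+\ep]$, and
\begin{equation}
\E\cos\{(N+J)\om-2\pi kV\}=
\begin{cases}
\phi_0(\om)\cos N\om, & k=0,\\
\phi_1(\om)\cos N\om, & 0<|k|\le K,\\
0, & |k|>K.
\end{cases}
\label{cos}
\end{equation}

Given $P\in\cP_K$ and a large integer $N$, draw a path $\{x_t\}$ from $P$, independently of $(J,V)$, and set $\ell:=N+J$. A \emph{cycle} is the word
\begin{equation}
x_1,\dots,x_\ell,\ x_1+V,\dots,x_\ell+V,
\label{cycle}
\end{equation}
to which one independent uniform value is appended if an independent fair coin shows heads. The length $T$ of the cycle determines both $J$ and the coin. Let $P^N$ be the law of the stationary concatenation of independent cycles. In this process, the cycle covering time 0 is length-biased and time 0 is uniformly placed in it. A superscript $N$ marks quantities computed under $P^N$.

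\begin{pro}
\label{pro:step}
The law $P^N$ belongs to $\cP_K$. As $N\to\infty$, for every pattern with $|k(\nu)|\le K$ and every $k$ with $0<|k|\le K$,
\[
\E^NZ_0^\nu\to\E Z_0^\nu,\qquad
\|f_\nu^N-f_\nu M_{b(\nu),N}\|_1\to0,\qquad
\|f_k^N-f_kM_{1,N}\|_\infty\to0.
\]
\end{pro}

\noindent
{\it Proof}. Let $\xi_t$ record the length of the cycle covering $t$ and the position of $t$ in it. Given $\xi:=\{\xi_t\}$, the cycles are independent, and the law of each is invariant under adding a constant. This gives (P1).

Given $\xi$, the difference $y_\tau-y_0$ takes one of three forms. It is distributed as $x_\tau-x_0$ if both times lie in the same half of a word (\ref{cycle}). It is $\pm V$ plus an independent variable if they lie in different halves of the same word. Otherwise it is uniform. This gives (P2).

The process $\xi$ is a finite irreducible Markov chain. It is aperiodic because $T$ can take two consecutive values. For large $\tau$, the variables $Z^\nu_0$ and $Z^\nu_\tau$ involve different cycles, so their covariance equals that of their conditional means given $\xi$. Each conditional mean depends only on the states of $\xi$ at the finitely many times involved. The covariance therefore decays geometrically, and $f_\nu^N$ exists and is continuous.

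We next record a formula. Suppose that each cycle carries bounded variables $W_1,\dots,W_T$ with $\E(W_t\mid T)=0$. Variables from different cycles are uncorrelated, so the concatenated process has autocovariance $(\E T)^{-1}\E\sum_{t=1}^{T-\tau}W_{t+\tau}\overline{W_t}$ at lag $\tau\ge0$. Its spectral density is
\begin{equation}
(\E T)^{-1}\,\E\Big|\sum_{t=1}^TW_te^{-it\om}\Big|^2 .
\label{concat}
\end{equation}

Fix a pattern $\nu$ of degree $k$, and put $\mu:=\E Z_0^\nu$ under $P$. By (P1), $\mu=0$ unless $k=0$. For $1\le t\le\ell$, use the whole path $x$ to define
\[
W_t:=Z_t^\nu(x)-\mu,\qquad W_{\ell+t}:=Z_t^\nu(x+V)-\mu=e^{2\pi ikV}W_t,
\]
and give the appended position the value 0. Then (\ref{concat}) equals
\begin{equation}
\frac{\E\big[\,2\ell\,(F_\ell*f_\nu)(\om)\,\{1+\cos(\ell\om-2\pi kV)\}\big]}{\E(2\ell)+1/2}.
\label{ideal}
\end{equation}
Since $J$ is bounded and $F_\ell*f_\nu\to f_\nu$ uniformly, (\ref{cos}) shows that (\ref{ideal}) is $f_\nu M_{b(\nu),N}+o(1)$, uniformly in $\om$, when $|k|\le K$.

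Under $P^N$, we have $Z^\nu_0-\mu=W_0$ whenever time 0 and all the times involved in $Z_0^\nu$ lie in a single half of a word. This fails with probability $O(1/N)$. Hence $\E^NZ^\nu_0\to\mu$, and $W'_t:=Z_t^\nu-\E^NZ_0^\nu$ satisfies $\|W'_0-W_0\|\to0$, where $\|\cdot\|$ is the root mean square. By the Cauchy--Schwarz inequality for cross-spectral measures, the spectral measures of the jointly stationary processes $W$ and $W'$ differ in total variation by at most $\|W_0-W'_0\|(\|W_0\|+\|W'_0\|)$. This proves the first two limits.

Finally, apply (\ref{concat}) directly to $W_t=e^{2\pi iky_t}$ with $k\ne0$. It shows that $f_k^N$ equals (\ref{ideal}), with $f_k$ in place of $f_\nu$ and with $1/2$ added to the numerator. This proves the third limit. For $|k|>K$, it gives $f_k^N\equiv1$ by (\ref{cos}), which completes (P3). \qed

\bigskip
We will apply this operation many times, and the following definition keeps track of the errors. Fix $P\in\cP_K$, a finite set $\cN$ of patterns with $|k(\nu)|\le K$, and $\del\in(0,1)$. Let $G_0\ge0$ and $G_1>0$ be continuous even functions on $\T$. We call $(G_0,G_1)$ \emph{attainable} if there is a law $P'\in\cP_K$ such that
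\begin{gather}
|\E'Z_0^\nu-\E Z_0^\nu|<\del,\quad \|f'_\nu-f_\nu G_{b(\nu)}\|_1<\del\qquad(\nu\in\cN),\label{att1}\\
\|f'_k/G_1-f_k\|_\infty<\del\qquad(0<|k|\le K).\label{att2}
\end{gather}
The pair $(1,1)$ is attainable, with $P'=P$.

\begin{pro}
\label{pro:mult}
If $(G_0,G_1)$ is attainable and $(\phi_0,\phi_1)$ is admissible, then $(G_0M_{0,N},G_1M_{1,N})$ is attainable for all sufficiently large $N$.
\end{pro}

\noindent
{\it Proof}. First let $\{\rho_j\}$ have finite support. Apply Proposition~\ref{pro:step} to $P'$, and call the resulting law $P''$. The means change by $o(1)$. With $b:=b(\nu)$, the Riemann--Lebesgue lemma gives
\[
\|f''_\nu-f_\nu G_bM_{b,N}\|_1\le\int|f'_\nu-f_\nu G_b|\,M_{b,N}+o(1)=\|f'_\nu-f_\nu G_b\|_1+o(1).
\]
Because $G_1M_{1,N}$ is bounded away from zero uniformly in $N$, we also have $f_k''/(G_1M_{1,N})=f_k'/G_1+o(1)$ uniformly in $\om$. The inequalities (\ref{att1}) and (\ref{att2}) are strict, so they persist.

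In general, truncate both sequences in (\ref{adm}) to $|j|\le j_0$ and divide them by $\sum_{|j|\le j_0}\rho_j$. The truncated pair is admissible. As $j_0\to\infty$, its multipliers converge to $M_{b,N}$ uniformly in $\om$ and $N$. The strict inequalities absorb this error as well. \qed

\bigskip
The next proposition supplies multipliers that remove nearly all spectral mass from most of a given set and do little outside it.

\begin{pro}
\label{pro:polar}
Let $A\subseteq\T$ be symmetric and open, and let $H\ge1$. There is an attainable pair $(G_0,G_1)$ such that
\begin{enumerate}
\item[(a)] $G_1=1$ outside $A$, $G_1\le2H$ everywhere, and $|A\cap\{G_1\ge\del\}|\le2/H$;
\item[(b)] $|A\cap\{G_0\ge\del\}|<\del$ and $|A^c\cap\{G_0\le1-\del\}|<\del$.
\end{enumerate}
\end{pro}

\noindent
{\it Proof}. See Appendix I. \qed

\section{Characterization of the Limiting Process}

We now apply Proposition~\ref{pro:polar} on a decreasing sequence of sets and pass to the limit. By a \emph{function of the series} we mean a process $Y_t=Y(\dots,y_{t-1},y_t,y_{t+1},\dots)$, where $Y$ is measurable and $\E|Y_0|^2<\infty$.

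\begin{thm}
\label{thm:main}
Let $\ep\in(0,1)$, let $A\subseteq\T$ be symmetric and open, and let $F$ be a continuous distribution function with unique quantiles. There exist a stationary process $\{y_t\}$ with marginal distribution $F$ and a closed symmetric set $E\subseteq A$, with $|A\setminus E|<\ep$, that have the following properties.
\begin{enumerate}
\item[(a)] Every function of the series has a spectral density, and this density is zero almost everywhere on $E$.
\item[(b)] The functions $S$ and $\partial S/\partial\al$ are continuous on $\T\times(0,1)$. For every $\al\in(0,1)$,
\[
S(\om,\al)=0\quad(\om\in E),\qquad
\Big|\frac{S(\om,\al)}{\al(1-\al)}-1\Big|\le\ep\quad(\om\notin A).
\]
\item[(c)] For every $\tau\ne0$, the copula of $(y_0,y_\tau)$ has a density with values in $[1-\ep,1+\ep]$.
\end{enumerate}
\end{thm}

\noindent
{\it Proof}. It suffices to construct a process with uniform marginals, because we can then apply $q(\cdot)$ to it.

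\smallskip
{\it Step 1: the induction.} List all patterns as $\nu_1,\nu_2,\dots$. Put $H_n:=2^{n+2}/\ep$, and choose increasing integers $K_n$ such that
\[
K_n\ge2^nH_{n+1},\qquad K_n\ge\max_{j\le n}|k(\nu_j)|.
\]
Let $P^{(0)}$ be the law of independent uniform variables, and let $A_1:=A$. Suppose that $P^{(n-1)}\in\cP_{K_n}$ and a symmetric open set $A_n$ have been defined. Let $C_n\ge1$ be an upper bound for all $f_k^{(n-1)}$ with $k\neq0$ and all $f_{\nu_j}^{(n-1)}$ with $j\le n$. Put
\begin{equation}
\del_n:=\frac{\ep\,2^{-n}}{2C_nK_nH_{n+1}}.
\label{deln}
\end{equation}
Apply Proposition~\ref{pro:polar} with $P^{(n-1)}$, $K_n$, $\{\nu_1,\dots,\nu_n\}$, $\del_n$, $A_n$, and $H_n$. This gives a pair $(G_0^{(n)},G_1^{(n)})$ and a corresponding law $P^{(n)}\in\cP_{K_n}\subseteq\cP_{K_{n+1}}$.

The symmetric open set $A_n\cap\{G_0^{(n)}<\del_n\}\cap\{G_1^{(n)}<\del_n\}$ omits a part of $A_n$ of measure at most $2/H_n+\del_n<3/H_n$. Hence it contains the closure of a symmetric open set $A_{n+1}$ with $|A_n\setminus A_{n+1}|\le3/H_n$. The set $E:=\bigcap_nA_n$ is then closed and symmetric, and
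\[
|A\setminus E|\le\sum_{n\ge1}3/H_n<\ep.
\]
From (\ref{att1}) and (\ref{att2}) we obtain
\begin{equation}
\int_{A_{n+1}}f^{(n)}_{\nu_j}\le2C_n\del_n\quad(j\le n),\qquad
\sup_{A_{n+1}}f_k^{(n)}\le2C_n\del_n\quad(0<|k|\le K_n).
\label{small}
\end{equation}

The variables $Z_0^\nu$ are the nonconstant characters of the compact group $[0,1)^{\mathbb Z}$. Their means converge, by (\ref{att1}) and the summability of $\del_n$. Therefore $P^{(n)}$ converges weakly to a law $P$. Stationarity, (P1), and (P2) pass to the limit. By (P1), the density of $(y_0,y_\tau)$ at $(v,v')$ is the density of $y_\tau-y_0$ at $v'-v$. This proves (c).

\smallskip
{\it Step 2: proof of (a).} Fix $\nu=\nu_j$, let $b:=b(\nu)$, and take $n>j$. By (\ref{att1}),
\[
\int\big(f_\nu^{(n-1)}-f_\nu^{(n)}\big)_+
\le\del_n+\int_{A_n}f_\nu^{(n-1)}+C_n\int_{A_n^c}\big(1-G_b^{(n)}\big)_+ .
\]
The second term is at most $2C_{n-1}\del_{n-1}$ by (\ref{small}). The third is at most $2C_n\del_n$ by Proposition~\ref{pro:polar}, for either value of $b$. Moreover, $\int f_\nu=1-|\E Z_0^\nu|^2$ under each law, so the total masses of the two densities differ by at most $2\del_n$. The identity $\|g\|_1=2\int g_+-\int g$ now gives
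\[
\|f_\nu^{(n)}-f_\nu^{(n-1)}\|_1=O(2^{-n}).
\]
Thus $f_\nu^{(n)}$ converges in $L^1$. The autocovariances of $\{Z_t^\nu\}$ converge as well, so the limit is the spectral density of $\{Z_t^\nu\}$ under $P$. By (\ref{small}), its integral over $E$ is zero.

Consider the variables $Y_0\in L^2(P)$ whose spectral measure is absolutely continuous and gives no mass to $E$. They form a linear space, because the spectral measure of a sum is at most twice the sum of the spectral measures. This space is closed, by the total variation bound used in the proof of Proposition~\ref{pro:step}. It contains the constants and all characters, whose span is dense. It is therefore all of $L^2(P)$.

\smallskip
{\it Step 3: proof of (b).} By (P1), the processes $\{e^{2\pi iky_t}\}$ with different $k$ are uncorrelated at all lags. Expanding the indicator of $[0,\al]$ in a Fourier series, we find that the quantile-crossing spectrum of $P^{(n)}$ is
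\begin{equation}
S^{(n)}(\om,\al)=\sum_{k\ne0}w_k(\al)f_k^{(n)}(\om),\qquad
w_k(\al):=\frac{\sin^2\pi k\al}{\pi^2k^2},
\label{Sn}
\end{equation}
where $\sum_{k\ne0}w_k(\al)=\al(1-\al)$. Only finitely many $f_k^{(n)}$ differ from 1, so $S^{(n)}$ and $\partial S^{(n)}/\partial\al$ are continuous. For $n\ge2$, write $G:=G_1^{(n)}$. Then $S^{(n)}-S^{(n-1)}=D_1+D_2+D_3$, where
\begin{align*}
D_1&:=\sum_{0<|k|\le K_n}w_k\,\big(f_k^{(n)}-f_k^{(n-1)}G\big),\\
D_2&:=(G-1)\sum_{0<|k|\le K_{n-1}}w_k\,f_k^{(n-1)},\\
D_3&:=(G-1)\sum_{K_{n-1}<|k|\le K_n}w_k .
\end{align*}
Both $w_k$ and its derivative $\dot w_k(\al)=\sin(2\pi k\al)/(\pi k)$ are bounded by 1 in absolute value. By (\ref{att2}), $D_1$ and its $\al$-derivative are bounded by $4K_nH_n\del_n$. Since $G=1$ outside $A_n$, (\ref{small}) bounds $D_2$ and its derivative by $8K_{n-1}H_nC_{n-1}\del_{n-1}$. Both bounds are $O(2^{-n})$ by (\ref{deln}). Finally,
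\[
|D_3|\le\frac{2H_n}{K_{n-1}},\qquad
\Big|\frac{\partial D_3}{\partial\al}\Big|\le\frac{2H_n}{K_{n-1}\sin\pi\al}.
\]
The second inequality follows from summation by parts, because sums of $\sin2\pi k\al$ over consecutive $k$ are bounded by $1/\sin\pi\al$. By construction, $H_n/K_{n-1}\le2^{1-n}$.

It follows that $S^{(n)}$ converges uniformly, and that $\partial S^{(n)}/\partial\al$ converges uniformly on compact subsets of $\T\times(0,1)$. Since the marginals are uniform, weak convergence gives $R^{(n)}(\tau,\al)\to R(\tau,\al)$. So the limit is the quantile-crossing spectrum of $P$, and it has the stated regularity.

For $\om\in E$, (\ref{small}) and (\ref{Sn}) give $S^{(n)}(\om,\al)\le2C_n\del_n+1/K_n\to0$. For $\om\notin A$, every $G_1^{(n)}(\om)$ equals 1. Then (\ref{att2}) gives $|f_k^{(n)}(\om)-1|\le\sum_s\del_s\le\ep$ for all $k$ and $n$, and the last assertion of (b) follows from (\ref{Sn}). \qed

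\bigskip
Taking $A=\T$ gives $|E|>1-\ep$. The consequences for autoregression and for ergodic theory are as follows.

\begin{thm}
\label{thm:cons}
Let $\{y_t\}$ be the process in Theorem~\ref{thm:main} with $A=\T$.
\begin{enumerate}
\item[(a)] Every function of the series is perfectly linearly predictable.
\item[(b)] As $p\to\infty$, $\sigma_p^2(\al)\to0$ uniformly in $\al\in(0,1)$, and $\sum_{j=1}^pa_{pj}^2(\al)\to\infty$ for each $\al\in(0,1)$.
\item[(c)] The shift of the process is an invertible measure-preserving transformation of a nonatomic standard probability space, and it is mixing in the sense of ergodic theory. Its maximal spectral type on the mean-zero functions is absolutely continuous, but is not equivalent to Lebesgue measure.
\end{enumerate}
\end{thm}

\noindent
{\it Proof}. Part (a) follows from Theorem~\ref{thm:main}(a) and the Szeg\H{o}--Kolmogorov formula.

For (b), set $u_t(0)=u_t(1)=0$. Then $\sigma_p^2(\cdot)$ is an infimum of continuous functions on $[0,1]$, so it is upper semicontinuous. It decreases to zero pointwise, and hence uniformly by Dini's theorem. Next fix $\al$ and let $\Theta_p(\om):=|1-\sum_ja_{pj}(\al)e^{-ij\om}|^2$. By continuity, $S(\cdot,\al)\ge s_0$ on some interval $B$, for some $s_0>0$. Hence $\int_B\Theta_p\le\sigma_p^2(\al)/s_0\to0$, and $\int_B\log\Theta_p\to-\infty$ by concavity. Jensen's formula gives $\int\log\Theta_p\ge0$. Therefore
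\[
1+\sum_{j=1}^pa_{pj}^2(\al)=\int\Theta_p\ge\int_{B^c}\log\Theta_p\to\infty.
\]

For (c), all spectral measures are absolutely continuous. By the Riemann--Lebesgue lemma and polarization, all lagged covariances tend to zero, which is the mixing property. The maximal spectral type is the spectral measure of some function of the series. It is therefore absolutely continuous and gives no mass to $E$, although $|E|>0$. \qed

\begin{rem}
The process $\{2u_t(1/2)\}$ is an ergodic sequence of fair signs whose continuous spectral density vanishes on a set of measure greater than $1-\ep$. So the interval in the theorem of Borichev et al.\ (2017) cannot be replaced by a closed set of measure close to 1. Their theorem shows in turn that $E$ contains no interval.
\end{rem}

\section{Conditions That Exclude Deep Troughs}

We now show that faster decay of the ACF changes the picture. Let $\{y_t\}$ be any process as in section 1. Fix $0<\alu<\albar<1$, and consider the following assumptions.
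\begin{enumerate}
\item[(B1)] On $[\alu,\albar]^2$, the copulas of $(y_0,y_\tau)$, $\tau\ne0$, have densities bounded by a common constant $B_0\ge1$.
\item[(B2)] $S$ and $\partial S/\partial\al$ exist and are continuous on $\T\times[\alu,\albar]$.
\end{enumerate}
Both assumptions concern only bivariate distributions, and both hold for the process in Theorem~\ref{thm:main}.

Fix $\al\in(\alu,\albar)$. For small $h>0$, let $g_h$ be the spectral density of $v_t:=u_t(\al+h)-u_t(\al)$. By (B1),
\begin{equation}
\mathrm{Var}(v_0)=h-h^2,\qquad|\Cov(v_\tau,v_0)|\le B_0h^2\quad(\tau\ne0).
\label{v}
\end{equation}
By (B2), there is an $h_0\in(0,1/(4B_0)]$ such that $S(\om,\al+h)+S(\om,\al-h)\le2S(\om,\al)+h/4$ for all $\om$ and all $h\le h_0$. Since $S(\om,\al-h)\ge0$, we have, almost everywhere,
\begin{equation}
g_h\le2S(\cdot,\al)+2S(\cdot,\al+h)\le6S(\cdot,\al)+h/2\qquad(h\le h_0).
\label{gh}
\end{equation}
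Thus a trough of $S(\cdot,\al)$ forces a trough in the spectrum of the visits to a thin band of quantiles. These visits are nearly uncorrelated, which leads to the following inequality. The idea of testing against rarely visited cells goes back to Roth (1954).

\begin{pro}
\label{pro:unc}
Assume (B1) and (B2). Every nonzero trigonometric polynomial $\chi(\om)=\sum_\tau\chi_\tau e^{i\tau\om}\ge0$ satisfies
\[
\int\chi\,S(\cdot,\al)\ge\frac{h_0}{24}\,\frac{\chi_0^2}{\sum_\tau|\chi_\tau|}.
\]
\end{pro}

\noindent
{\it Proof}. Take $h:=h_0\chi_0/\sum_\tau|\chi_\tau|$. By (\ref{v}),
\[
\int\chi g_h\ge\chi_0h-B_0h^2\sum_\tau|\chi_\tau|\ge3\chi_0h/4.
\]
Combining this with (\ref{gh}) yields $6\int\chi S(\cdot,\al)\ge\chi_0h/4$. \qed

\begin{thm}
\label{thm:pos}
Assume (B1) and (B2), and let $\al\in(\alu,\albar)$.
\begin{enumerate}
\item[(a)] Suppose that $|R(\tau,\al)|\le r_\tau$ for $\tau\ge1$, where $\{r_\tau\}$ is nonincreasing and summable. Then $\log S(\cdot,\al)$ is integrable, and $\lim_p\sigma_p^2(\al)>0$.
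\item[(b)] Suppose that $\sum_\tau|\tau R(\tau,\al)|<\infty$. Then $S(\om,\al)>0$ for every $\om$.
\end{enumerate}
\end{thm}

\noindent
{\it Proof}. Write $S$ for $S(\cdot,\al)$, and let $C$ denote constants that do not depend on $N$. The Jackson kernel $L_N:=F_N^2/\int F_N^2$ has integral 1 and degree less than $2N$, and it satisfies
\begin{equation}
0\le L_N(\om)\le CN\min\{1,(N|\om|)^{-4}\}.
\label{jack}
\end{equation}
In particular, $\int|\om|L_N\le C/N$. So its $\tau$th Fourier coefficient differs from 1 by at most $C\min(1,|\tau|/N)$.

(a) Put $B:=\{S\le1/N\}$, $\beta:=|B|$, and $\Delta_N:=\|S*L_N-S\|_2$. Suppose that $\beta>0$, and let $\chi:=I_B*L_N$, where $I_B$ is the indicator of $B$. Then $\chi_0=\beta$. The Cauchy--Schwarz inequality gives
\[
\sum_\tau|\chi_\tau|\le2\sqrt{N\beta},\qquad
\int\chi S=\int_BS*L_N\le\beta/N+\sqrt\beta\,\Delta_N.
\]
Substituting these bounds in Proposition~\ref{pro:unc}, we obtain
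\begin{equation}
|\{S\le1/N\}|\le C\,(N^{-1/2}+N^{1/2}\Delta_N).
\label{level}
\end{equation}
Grouping the lags into dyadic blocks gives $\Delta_N\le C\sum_{j\ge0}\min(1,2^j/N)\,2^{j/2}r_{2^j}$. Hence
\[
\sum_{l\ge0}2^{l/2}\Delta_{2^l}\le C\sum_{j\ge0}2^jr_{2^j}\sum_{l\ge0}2^{-|l-j|/2}<\infty.
\]
By (\ref{level}), $\sum_l|\{S\le2^{-l}\}|<\infty$. Since $S$ is bounded, $\log S$ is integrable, and (\ref{szego}) applies.

(b) In this case $S$ is continuously differentiable in $\om$. If $S(\om_0)=0$, then nonnegativity gives $S(\om)=o(|\om-\om_0|)$. Take $\chi:=L_N(\cdot-\om_0)$. By (\ref{jack}), $\int\chi S=o(1/N)$. But $\chi_0=1$ and $\sum_\tau|\chi_\tau|\le4N$, which contradicts Proposition~\ref{pro:unc}. \qed

\bigskip
An ARMA spectrum has a geometrically decaying ACF. Therefore, under (B1) and (B2), an ARMA model that describes $S(\cdot,\al)$ exactly cannot have a moving-average root on the unit circle. This restriction is relevant to the ARMA extension suggested by Li (2024).

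\section{Extensions}

Theorem~\ref{thm:main} carries over to multiple time series without further work. Take any vector series whose components are functions of $\{y_t\}$. By part (a) and the Cauchy--Schwarz inequality, its spectral density matrix exists and is zero almost everywhere on $E$. This applies in particular to $(u_t(\al),u_t(\al'))$. So the biquantile-crossing spectrum, which is the cross-spectrum associated with
\[
R(\tau,\al,\al'):=\Cov\{u_\tau(\al),u_0(\al')\},
\]
vanishes almost everywhere on $E$ for every pair of levels.

Biquantile covariances also allow us to remove the monotonicity requirement from Theorem~\ref{thm:pos}(a).

\begin{thm}
\label{thm:bi}
Assume (B1) and (B2), and let $r_\tau$ be the supremum of $|R(\tau,\cdot,\cdot)|$ over $[\alu,\albar]^2$. If $\sum_\tau r_\tau<\infty$, then $\log S(\cdot,\al)$ is integrable for every $\al\in(\alu,\albar)$.
\end{thm}

\noindent
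{\it Proof}. In addition to (\ref{v}), we have $|\Cov(v_\tau,v_0)|\le4r_\tau$. By (\ref{gh}), $g_h\le3h/4$ almost everywhere on $\{S(\cdot,\al)\le h/24\}$. Chebyshev's inequality and Parseval's identity therefore give
\[
|\{S(\cdot,\al)\le h/24\}|\le16\,\|g_h/h-1\|_2^2\le16\Big\{h^2+\sum_{\tau\ne0}\min(4r_\tau/h,\,B_0h)^2\Big\}.
\]
Sum this bound over $h=2^{-l}h_0$, $l\ge0$. For each $\tau$, the terms form two geometric series whose largest terms are at most $4B_0r_\tau$. The total is finite, which proves the assertion. \qed

\section{Concluding Remarks}

We have shown that a quantile-crossing spectrum can vanish at every level on a set of frequencies of nearly full measure. This can happen even when the spectrum is continuous, is continuously differentiable in the level, and comes from an ergodic process whose pairs are nearly independent. The AR approximations then degenerate as the order grows, and no square-integrable transformation of the series avoids perfect linear predictability. Under (B1) and (B2), the decay conditions of Theorems~\ref{thm:pos} and~\ref{thm:bi} exclude this behavior. A theory of spline autoregression with increasing order must therefore assume more than continuity in frequency and differentiability in the level if it is to keep the residual variance away from zero.

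Two questions remain. First, we do not know whether absolute summability of $R(\tau,\al)$ at a single level, with no other assumption, makes $\log S(\cdot,\al)$ integrable. Equivalently, we do not know whether a nonconstant two-valued process with an absolutely summable ACF can be perfectly linearly predictable. Second, our construction prescribes the set $E$ only up to a set of small measure. It would be interesting to characterize the sets that can occur exactly.

\section*{Appendix I: Proof of Proposition~\ref{pro:polar}}

\setcounter{equation}{0}
\renewcommand{\theequation}{I.\arabic{equation}}

We use the following form of the Riemann--Lebesgue lemma. If $g$ is integrable and $\Phi$ is continuous on $\T^2$, then
\begin{equation}
\lim_{N\to\infty}\int g(\om)\,\Phi(\om,N\om)\,\frac{d\om}{2\pi}
=\iint g(\om)\,\Phi(\om,\theta)\,\frac{d\theta}{2\pi}\frac{d\om}{2\pi}.
\label{RL}
\end{equation}
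It follows from uniform approximation of $\Phi$ by trigonometric polynomials. We first construct $G_1$, changing $G_0$ only near frequency zero. We then complete $G_0$ without changing $G_1$.

\bigskip
\noindent
{\it Proof of (a)}. For $0<w\le\pi$, define $\Lambda_w(\om):=(1-|\om|/w)_+$ on $\T$. Its Fourier coefficients $\rho_j$ are even and nonnegative, and they sum to 1. Put $a:=\ep/(4K)$. For an interval $B=(\om_0-w,\om_0+w)\subseteq(0,\pi)$, the pair
\begin{equation}
\phi_0(\om):=\Lambda_w(\om),\qquad
\phi_1(\om):=a\{\Lambda_w(\om-\om_0)+\Lambda_w(\om+\om_0)\}
\label{bump}
\end{equation}
is admissible, because $c_j=2a\rho_j\cos j\om_0$. The function $\phi_0$ vanishes outside $[-w,w]$, and $\phi_1$ vanishes outside $B^*:=B\cup(-B)$.

Let $\mathcal G$ be the set of attainable pairs such that
\[
G_1=1\text{ outside }A,\quad G_1\le2H,\quad\int G_1<3/2,\quad G_0=1\text{ outside }[-\del,\del].
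\]
It contains $(1,1)$. Put $\gamma:=a^2\sqrt\del/(600H)$, and choose $(G_0,G_1)\in\mathcal G$ for which $\int\sqrt{G_1}$ is within $\gamma$ of its infimum over $\mathcal G$. Let $O:=A\cap\{G_1<H\}$, which is symmetric and open. We claim that
\begin{equation}
\int_O\sqrt{G_1}\le300\gamma/a^2=\sqrt\del/(2H).
\label{claim}
\end{equation}

We may assume that the left side is positive. Because $G_1$ is continuous and positive, there are finitely many disjoint open intervals $B\subseteq O\cap(0,\pi)$ with three properties: each has length at most $2\del$; on each, $\sup G_1\le4\inf G_1$; and together the sets $B^*$ carry at least half of $\int_O\sqrt{G_1}$. Apply Proposition~\ref{pro:mult} with the pair (\ref{bump}) to each of these intervals in turn.

For $|x|\le1$, we have
\[
1+\frac x2-\sqrt{1+x}=\frac{x^2}{2(1+\sqrt{1+x})^2}\ge\frac{x^2}{12}.
\]
Also, $\Lambda_w^2$ has average $1/3$ over its support. By (\ref{RL}), the step for $B$ therefore reduces $\int\sqrt{G_1}$ by at least
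\[
\frac1{24}\int\phi_1^2\sqrt{G_1}-o(1)\ \ge\ \frac{a^2}{144}\int_{B^*}\sqrt{G_1}-o(1)
\]
as $N\to\infty$. The same step changes $\int G_1$ by $o(1)$. It changes $G_1$ only on $B^*\subseteq A$, where the new value is at most $(1+a)H\le2H$. It changes $G_0$ only on $[-\del,\del]$.

The sets $B^*$ are disjoint. So if $N$ is large enough at each step, the final pair belongs to $\mathcal G$, and $\int\sqrt{G_1}$ has decreased by at least $(a^2/300)\int_O\sqrt{G_1}$. This decrease cannot exceed $\gamma$, which proves (\ref{claim}).

Return to the pair $(G_0,G_1)$ originally chosen. By (\ref{claim}) and Markov's inequality,
\[
|A\cap\{G_1\ge\del\}|\le|O\cap\{G_1\ge\del\}|+|\{G_1\ge H\}|\le\frac1{2H}+\frac3{2H}=\frac2H.
\]
So this pair satisfies (a).

\bigskip
\noindent
{\it Proof of (b)}. Let $\psi(\om)=\sum_j\psi_je^{ij\om}$ be a Fej\'er mean of the indicator of $A$. It is a real even trigonometric polynomial with $0\le\psi\le1$ and $|\psi_j|\le1$. For a positive integer $M$ that is at least twice its degree, put
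\[
\phi_0:=\frac{F_M+\psi/2}{M+\psi(0)/2},\qquad\phi_1:=0.
\]
The Fourier coefficients of $\phi_0$ are nonnegative and sum to 1, so this pair is admissible. Since $F_M(\om)\to0$ for $\om\ne0$, we have
\begin{equation}
M\phi_0(\om)\to\psi(\om)/2\qquad(\om\ne0)
\label{lim}
\end{equation}
as $M\to\infty$. Thus the unavoidable peak $\phi_0(0)=1$ is confined to a shrinking neighborhood of zero. Elsewhere, $\phi_0$ is small but has the shape of $\psi$.

For a positive integer $\lambda$, let $r:=\lambda M^2$ and
\[
\Pi(\om):=\prod_{s=1}^r\{1+\phi_0(\om)\cos N_s\om\}.
\]
Choose $N_1$ sufficiently large, then $N_2$ sufficiently large given $N_1$, and so on. By Proposition~\ref{pro:mult}, the pair $(G_0\Pi,G_1)$ is then attainable. Define
\[
\eta(x):=\int\sqrt{1+x\cos\theta}\,\frac{d\theta}{2\pi}=1-\frac{x^2}{16}+O(x^4),
\]
which lies in $[0,1]$ for $|x|\le1$. Apply (\ref{RL}) successively to $N_r,\dots,N_1$. This shows that the same successive choice can also bring $\int_B\Pi$ and $\int_B\sqrt\Pi$ arbitrarily close to $|B|$ and $\int_B\eta(\phi_0)^r$, respectively, for both $B=A$ and $B=A^c$.

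By (\ref{lim}), $\eta(\phi_0)^r\to\exp(-\lambda\psi^2/64)$ boundedly and almost everywhere as $M\to\infty$. Consequently, for fixed $\lambda$ and $\psi$, the quantities $\int_A\sqrt\Pi$ and $\int_{A^c}(1-\sqrt\Pi)^2$ can be brought arbitrarily close to
\[
\int_Ae^{-\lambda\psi^2/64}\qquad\text{and}\qquad2\int_{A^c}\big(1-e^{-\lambda\psi^2/64}\big),
\]
respectively. As the order of the Fej\'er mean grows, $\psi$ tends to the indicator of $A$ in $L^1$, and these expressions tend to $|A|e^{-\lambda/64}$ and 0.

We can therefore make both quantities as small as we wish by choosing first $\lambda$, then $\psi$, then $M$, and finally $N_1,\dots,N_r$. By Markov's inequality, we can arrange that
\[
|A\cap\{\Pi\ge\del\}|<\del/2,\qquad|A^c\cap\{\Pi\le1-\del\}|<\del/2.
\]
The function $G_0\Pi$ equals $\Pi$ outside $[-\del,\del]$, an interval of measure $\del/\pi<\del/2$. Hence the attainable pair $(G_0\Pi,G_1)$ satisfies both (a) and (b). \qed

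\section*{References}

{\footnotesize
\begin{description}

\item Borichev, A., Sodin, M., and Weiss, B. (2017). Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407.

\item Bourgain, J. (1993). On the spectral type of Ornstein's class one transformations. {\it Israel Journal of Mathematics}, 84, 53--63.

\item Brockwell, P., and Davis, R. (1991). {\it Time Series: Theory and Methods} (Second Edition). New York: Springer.

\item Chandgotia, N., and Weiss, B. (2019). Predictive sets. arXiv:1911.04935.

\item Dette, H., Hallin, M., Kley, T., and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: An $L_1$-approach to spectral analysis. {\it Bernoulli}, 21, 781--831.

\item Hagemann, A. (2013). Robust spectral analysis. arXiv:1111.1965.

\item Kakutani, S. (1948). On equivalence of infinite product measures. {\it Annals of Mathematics}, 49, 214--224.

\item Katok, A., and Thouvenot, J.-P. (2006). Spectral properties and combinatorial constructions in ergodic theory. In {\it Handbook of Dynamical Systems}, Vol.\ 1B, 649--743. Amsterdam: Elsevier.

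\item Keane, M. (1968). Generalized Morse sequences. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 10, 335--353.

\item Kedem, B. (1986). Spectral analysis and discrimination by zero-crossings. {\it Proceedings of the IEEE}, 74, 1477--1493.

\item Kley, T., Volgushev, S., Dette, H., and Hallin, M. (2016). Quantile spectral processes: Asymptotic analysis and inference. {\it Bernoulli}, 22, 1770--1807.

\item Li, T.-H. (2024). Quantile-crossing spectrum and spline autoregression estimation. arXiv:2412.02513.

\item Ornstein, D. (1972). On the root problem in ergodic theory. In {\it Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, Vol.\ 2, 347--356.

\item Queff\'elec, M. (2010). {\it Substitution Dynamical Systems: Spectral Analysis} (Second Edition). Berlin: Springer.

\item Roth, K. (1954). On irregularities of distribution. {\it Mathematika}, 1, 73--79.

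\end{description}
}

\end{document}
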